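\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\X{{\mathcal X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Logarithmic Factor in Mirror Descent and Projected Subgradient Methods with Time-varying Step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-varying step-sizes give the ergodic rate $O(1/\sqrt t)$ when the Bregman distance to a minimizer is bounded on the feasible set. We determine the rate without this bound. For mirror descent with the matrix entropy, the classical estimate with its logarithmic factor is sharp for every non-increasing step-size sequence and every averaging rule, already for $9\times9$ matrices. On the simplex it is nearly sharp. For the projected subgradient method in $\R^n$, $n\ge3$, it is not sharp: the factor is $(\log t)^{\alpha_n+o(1)}$, where $\alpha_n=q/(q+2)$ and $q=\lfloor(n-1)^2/4\rfloor$. The best non-increasing step-sizes halve this exponent.
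\end{abstract}

\section{Introduction}
Let $\X\subset\R^n$ be closed and convex, let $f$ be convex and $L$-Lipschitz, and suppose that the problem
\[
\min_{x\in\X}f(x)
\]
has a solution $x^*$. From a point $x_1\in\X$ with $\|x_1-x^*\|\le R$, the projected subgradient method (PSG) computes
\[
x_{s+1}=\Pi_\X(x_s-\eta_sg_s),\qquad g_s\in\partial f(x_s).
\]
We scale so that $R=L=1$. A \emph{schedule} is a non-increasing sequence $\eta_s\in(0,1]$, and $S_t=\sum_{s\le t}\eta_s$. The classical estimate \cite{Nes} is
\begin{equation}\label{classical}
\min_{s\le t}f(x_s)-f(x^*)\le\frac{1+\sum_{s\le t}\eta_s^2}{2S_t},
\end{equation}
which has order $\log t/\sqrt t$ for $\eta_s=1/\sqrt s$.

Zhu, Zhang and Xia \cite{ZZX} showed that the logarithm disappears if all of $\X$ lies within distance $R$ of $x^*$: the averages with weights $\eta_s^{-k}$, $k>-1$, then have error $O(1/\sqrt t)$. An extension to mirror descent was proposed in their closing remark and developed in \cite{Alk}. The argument needs a uniform bound on the Bregman distance from $x^*$ to the iterates. No such bound is available for PSG on unbounded sets. Nor is one available for entropic mirror descent,
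\[
x_s=e^{\theta_s}/\operatorname{tr}e^{\theta_s},\qquad \theta_{s+1}=\theta_s-\eta_sg_s,\qquad g_s\in\partial f(x_s),
\]
although its feasible set is compact. Here $x_s$ is an $n\times n$ density matrix (symmetric, positive semidefinite, of trace one), and $f$ is convex and $1$-Lipschitz in the trace norm. Diagonal matrices give the simplex.

In these situations, losses are known for online problems, where the objective changes at every step \cite{OP,FHPF}, and for noisy subgradients \cite{OW}. For the last iterate of PSG, logarithms are necessary in high dimension \cite{HLR,ZG,KS}, but not in fixed dimension with a constant step-size \cite{BCCP}. These results leave open whether the logarithm in \eqref{classical} is real for one objective, exact subgradients and a freely chosen average.

This paper answers that question. As in \cite{ZZX2}, we treat all averaging rules at once through
\[
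E_t=\sup\ \min\{f(x)-f(x^*):x\in\operatorname{conv}(x_1,\dots,x_t)\},
\]
where the supremum is over all problems of the given dimension and all choices of subgradients. For mirror descent the analogue of \eqref{classical} \cite{BT,Bub} bounds $E_t$ by a multiple of
\[
U_t=\min\Big\{1,\ \min_{s\le t}\frac{\log n+\sum_{r\le s}\eta_r^2}{S_s}\Big\}.
\]

\begin{theorem}\label{md}
There are absolute constants $c,C>0$ such that entropic mirror descent satisfies the following for every schedule and every $t$.
\begin{itemize}
\item[(i)] On the simplex with $n\ge5$ and the uniform starting point, $c(\log 3t)^{-32/n}\,U_t\le E_t\le CU_t$.
\item[(ii)] On $9\times9$ density matrices, with a suitable fixed starting point, $cU_t\le E_t\le CU_t$.
\end{itemize}
\end{theorem}

In case (ii), $\eta_s=1/\sqrt s$ therefore gives exactly the order $\log t/\sqrt t$, and no schedule gives even $O(\sqrt{\log t/t})$; see Remark \ref{hardy}. The bounds in (i) match as soon as $n\ge\log\log 3t$.

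In Euclidean geometry the answer depends on the dimension. Put
\[
\gamma_n=1+\frac12\Big\lfloor\frac{(n-1)^2}{4}\Big\rfloor,\qquad \alpha_n=1-\frac1{\gamma_n},
\]
so that $\alpha_3,\alpha_4,\alpha_5,\alpha_6,\alpha_7=\frac13,\frac12,\frac23,\frac34,\frac9{11}$.

\begin{theorem}\label{psg}
Fix $n\ge3$ and consider PSG on arbitrary closed convex subsets of $\R^n$.
\begin{itemize}
\item[(i)] For $\eta_s=1/\sqrt s$ we have $E_t=(\log t)^{\alpha_n+o(1)}/\sqrt t$.
\item[(ii)] For $\eta_s=s^{-1/2}(1+\log s)^{-\alpha_n/2}$ we have $E_t\le(\log t)^{\alpha_n/2+o(1)}/\sqrt t$. No schedule gives $E_t=O((\log t)^b/\sqrt t)$ with $b<\alpha_n/2$.
\end{itemize}
The upper bounds also hold for the last iterate and for the averages with weights $\eta_s^{-k}$, for any fixed $k>-1$.
\end{theorem}

Section 2 proves Theorem \ref{md}, then the lower and upper bounds of Theorem \ref{psg}, and ends with some consequences.

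\section{Analysis}
The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Section \ref{s:md} and may depend on $n$ afterwards. We write $a_\pm=\max\{\pm a,0\}$. The \emph{mass} of a set of steps is the sum of their step-sizes. \emph{Level} $k\ge0$ consists of the steps with $2^{-k-1}<\eta_s\le2^{-k}$, and $2^{-k}$ is its \emph{height}.

All our lower bounds use pairs of steps. The first step leaves a kink of $f$, and the second returns to it a little farther from $x^*$.

\subsection{Mirror descent}\label{s:md}

\begin{proof}[Proof of Theorem \ref{md}]
The upper bounds are the classical ones, together with $f(x_1)-f(x^*)\le2$.

For the lower bounds, let $u(x)$ be the sum of all diagonal entries of $x$ except the first, and let $x^*$ be the feasible point with $u=0$. We take $f=\mu u+F$, where $F$ is convex, positively homogeneous, independent of the first entry and nonnegative on the feasible set. Then $f(x^*)=0$ is optimal.

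By homogeneity, subgradients can be evaluated at $e^{\theta_s}$ instead of $x_s$, and $\theta_s$ matters only modulo the identity matrix. Accordingly, we record a term $\xi\nabla u$ in $g_s$ by adding $\xi\eta_s$ to the first entry of $\theta_s$. This entry starts at $0$ and equals $\mu S_{s-1}-H_s$, where $H_s$ does not depend on $\mu$. We shall arrange that
\begin{equation}\label{drift}
u(e^{\theta_s})\ge\sqrt n,\qquad H_s\ge c\lambda\Big(\sum_{r\le s}\eta_r^2-C\Big)_+\qquad(s\le t),
\end{equation}
with $\lambda=(\log3t)^{-32/n}$ in (i) and $\lambda=1$ in (ii). Take $\mu=c'\lambda U_t$ with $c'$ small. The first entry of $\theta_s$ is then at most $c'(\log n+C)\le\frac12\log n$, so $u(x_s)\ge\frac12$ for $s\le t$. Hence $f\ge\mu/2$ on the convex hull of the iterates, as required.

Dividing $F$ by a constant has the same effect on $H_s$ as dividing the step-sizes by it. It therefore suffices to prove \eqref{drift} with a $C$-Lipschitz $F$, assuming that $\eta_1$ is below a small absolute constant. All linear forms below are evaluated at $e^{\theta_s}$.

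\medskip\noindent\emph{(i) The simplex.}
Let $m=\lfloor(n-1)/4\rfloor\ge n/8$ and $\delta_k=c(k+1)^{-4/m}$. A ball of radius $2\sqrt{m\delta_k}$ in $\R^m$ has volume at most $(C\delta_k)^{m/2}$, and for small $c$ these volumes sum to less than one. So we can successively choose centers $\vartheta_k\in[0,1]^m$, each outside the earlier balls. Let $c_k\in[0,1]^{2m}$ list the cosines and sines of the coordinates of $\vartheta_k$. Then
\[
\|c_k\|^2=m,\qquad \ip{c_k-c_l}{c_k}\ge\|\vartheta_k-\vartheta_l\|^2/4\ge m\delta_k\quad(l\ne k).
\]
Choose $2m$ disjoint pairs of entries other than the first, let $y\in\R^{2m}$ list the differences within the pairs, and put
\[
F=\max\Big\{\sum_i(y^{(i)})_-,\ \sup_k\big(\ip{c_k}{y}-2^{-k-5}\delta_ku\big)\Big\}.
\]

Suppose that $y=0$ and that $s,s+1$ belong to level $k$. At step $s$, use the subgradient $-(\eta_{s+1}/\eta_s)c_k$ with respect to $y$. With $\tau=\eta_{s+1}$, this leads to $y^{(i)}=2\sinh(\tau c_k^{(i)})\ge0$ and $n-1\le u\le16m$. For $l\ne k$,
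\[
\ip{c_k-c_l}{y}\ge2\tau m\delta_k-Cm\tau^3\ge\tau m\delta_k\ge2^{-k-5}\delta_ku,
\]
and also $\ip{c_k}{y}\ge2\tau m$. Thus piece $k$ is active. Its gradient restores $y=0$ and increases $H$ by at least $c\delta_k(\eta_s^2+\eta_{s+1}^2)$.

Pair the steps within each level, and use $0\in\partial F$ at a leftover step. The leftover steps, an unfinished pair and the steps with $\eta_r\le1/t$ contribute at most $C$ to $\sum_{r\le s}\eta_r^2$. All other steps have $\delta_k\ge c\lambda$. This proves \eqref{drift}.

\medskip\noindent\emph{(ii) Density matrices.}
The matrix $\theta_s$ will have the form
\[
\operatorname{diag}(*,\tau_1,-\tau_1,\tau_2,-\tau_2)\oplus
\begin{pmatrix}0&a_1\\a_1&-\Lambda_1\end{pmatrix}\oplus
\begin{pmatrix}0&a_2\\a_2&-\Lambda_2\end{pmatrix},
\]
with $\tau_i\in[0,1]$ and $\Lambda_i\ge0$. Initially $a_1=a_2=\frac12$ and all other entries vanish. Define linear forms as follows: $y_i$ is the difference within the $i$th diagonal pair, while $p_i$ and $r_i$ are the off-diagonal and lower right entries of the $i$th $2\times2$ block. Put $\Delta=p_1-p_2$ and
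\[
F=\frac{\Delta^2}{u}+\max\big\{r_1+r_2+(y_1)_-+(y_2)_-,\ y_1-8r_1,\ y_2-8r_2\big\}.
\]
On positive semidefinite matrices $\Delta^2/u=\max_{|\xi|\le1}(2\xi\Delta-\xi^2u)$, so $F$ is convex and $C$-Lipschitz.

At every step, the first term of $F$ adds $\eta_s\Delta^2/u^2$ to $H$ and transfers $\eta_s\Delta/u$ from $a_1$ to $a_2$. If $\lambda_\pm$ are the eigenvalues of the $i$th block of $\theta_s$, then
\[
p_i=a_i\frac{e^{\lambda_+}-e^{\lambda_-}}{\lambda_+-\lambda_-},\qquad
r_i=\frac{\lambda_+e^{\lambda_+}-\lambda_-e^{\lambda_-}}{\lambda_+-\lambda_-}.
\]
For $a_i\in[0,1]$ we have $0\le\lambda_+\le\min\{1,1/\Lambda_i\}$ and $\lambda_-=-\Lambda_i-\lambda_+$. Hence $0\le p_i\le3a_i$ and $4\le u\le C$. It follows that $a_1,a_2\ge0$ and $a_1+a_2=1$ at all times. For $\Lambda_i\ge1$ we also get
\begin{equation}\label{block}
p_i=a_i/\Lambda_i+O(\Lambda_i^{-2}),\qquad r_i=O(\Lambda_i^{-2}).
\end{equation}

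The second term of $F$ lets us steer $(\Lambda_1,\Lambda_2)$. Consider a level of height $h$, and put $\Lambda=A/\sqrt h$ with a large absolute constant $A$. When $y_1=y_2=0$ the first branch is active, and we have three moves.
\begin{itemize}
\item One step with $\nabla(r_1+r_2)$ adds $\eta_s(1,1)$ to $(\Lambda_1,\Lambda_2)$.
\item Let $i\in\{1,2\}$ and suppose that $\Lambda_1,\Lambda_2\ge\Lambda/2$. A step with $\nabla(r_1+r_2)-(\eta_{s+1}/\eta_s)\nabla y_i$ gives $y_i\ge h\ge9(r_1+r_2)$ by \eqref{block}. The branch $y_i-8r_i$ is then active, and its gradient restores $y_i=0$. The two steps add $\eta_s(1,1)-8\eta_{s+1}e_i$, where $e_i$ is the $i$th unit vector.
\end{itemize}
Since $4\le8\eta_{s+1}/\eta_s\le8$, each unit vector in $\R^2$ has inner product at least $ch$ with one of these three displacements. By aiming at successive points spaced $Ch$ apart, we can therefore follow any segment in $[\Lambda,\infty)^2$ to within $Ch$, using mass at most $C(\text{length}+h)$.

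In each level, repeat the first move until $\Lambda_1,\Lambda_2\ge\Lambda$. Then go to $(\Lambda,2\Lambda)$ and travel back and forth between this point and $(2\Lambda,\Lambda)$ until the level ends. Use the first move for a leftover step. In one level $\max_i\Lambda_i$ grows by at most $3\Lambda$. As $\Lambda$ grows geometrically with the level, $\max_i\Lambda_i\le C\Lambda$. The steps of the level outside completed trips thus have mass at most $C\Lambda$. They contribute at most $C\Lambda h=CA\sqrt h$ to $\sum\eta_r^2$, and this is summable over the levels.

During a trip, \eqref{block} gives
\[
\Lambda|\Delta|\ge c\,|a_1-\omega|-C/A,\qquad \omega=\frac{\Lambda_1}{\Lambda_1+\Lambda_2}.
\]
We have $\omega\le0.45$ on one end quarter of the trip and $\omega\ge0.55$ on the other, and each quarter has mass at least $c\Lambda$. Either $|a_1-\omega|\ge0.01$ throughout one of these quarters, or $a_1$ changes by at least $0.08$ during the trip. In both cases $\sum\eta_s|\Delta|\ge c$ over the trip. The trip has mass at most $C\Lambda$, so the Cauchy--Schwarz inequality yields
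\[
\sum\eta_s\Delta^2\ge\frac c\Lambda=\frac{c\Lambda h}{A^2}\ge\frac{c}{A^2}\sum\eta_s^2.
\]
Summing over the completed trips proves \eqref{drift}.
\end{proof}

\subsection{Lower bounds for PSG}
From now on $\gamma=\gamma_n$ and $\alpha=\alpha_n$. In the construction on the simplex, each level used up one direction $c_k$. Here we reuse directions like the digits of a counter, with one auxiliary coordinate for each digit.

\begin{proposition}\label{lower}
For $n\ge3$ there are $c_0,c,C>0$ with the following property. Let $J\ge1$, $A=\lceil J^{1/\gamma}\rceil$, $\delta=c_0/A$ and $\sigma>0$. Suppose that a schedule has $J$ levels, of heights $h_1>\dots>h_J$, on each of which $\sum\eta_s^2\ge\sigma$. If $h_{k+1}\le\delta^2h_k$ for $k<J$ and $\sigma/h_1\ge C4^J/\delta$, then
\[
E_t\ge c\delta\min\{J\sigma/S_t,\ h_J\}\qquad\text{for all }t.
\]
\end{proposition}

\begin{proof}
Let \emph{window} $k$ be the shortest initial part of the $k$th given level on which $\sum\eta_s^2\ge\sigma$. Its mass lies in $[\sigma/h_k,4\sigma/h_k]$. Write $n=m+p$ with $m\ge2$ and $\gamma=1+(m-1)p/2$. We use coordinates $(y,v_1,\dots,v_{p-1},u)$ with $y\in\R^m$. Put
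\[
\kappa=\frac1{12p},\qquad N=\lceil A^{(m-1)/2}\rceil,\qquad D=\sqrt{\delta J\sigma}.
\]
The constant $c_0$ will be small in terms of $n$.

\medskip\noindent\emph{The problem.}
Split $\{1,\dots,AN^p\}$ into $A$ equal consecutive blocks of order $0$. For $j=1,\dots,p$, split each block of order $j-1$ into $N$ equal consecutive children of order $j$. Since $AN^p\ge J$, we may restrict all blocks to $\{1,\dots,J\}$ and discard the empty ones. Let $I^+$ denote the parent of $I$.

Choose $pN$ nonnegative unit vectors $d_{j,i}\in\R^m$, with first coordinates in $[\frac12,\frac34]$ and mutual distances at least $cA^{-1/2}$. If $I$ has order $j\ge1$, is the $i$th child of its parent and lies in the $\lambda$th block of order $0$, put
\[
c_I=\Big(\frac12-\frac{\lambda}{10A}\Big)d_{j,i},\qquad o_I=\kappa^{2p}\delta h_{\max I}.
\]
Define linear forms $\phi_I$ as follows. For order $0$ let $\phi_I=0$. If $I$ is the $l$th of all blocks of order $j$, where $0<j<p$, let $\phi_I=w_Iv_j$ with $w_I=2^{-l}\delta$. For order $p$ let $\phi_{\{k\}}=\kappa^{2p}\delta h_ku/D$. For blocks of positive order set
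\[
\psi_I=\kappa\phi_{I^+}-\phi_I-o_I,\qquad\text{and let}\qquad
M=\sum_{j=1}^{p-1}\ \max_{I\text{ of order }j}(\kappa\phi_I-o_I)_+ .
\]
Further, let
\[
o=\kappa^{2p}\delta h_J,\qquad c_1=\frac{\kappa^{2p}}{12},\qquad
\varepsilon=\min\Big\{\frac o{26},\frac{c_1^2D^2}{4S_t}\Big\},\qquad \mu=\frac{2\varepsilon}{c_1D},
\]
and $\mathcal C=\{a\in\R^m:a\ge0,\ \|a\|\le\frac12,\ a^{(1)}\ge\frac1{10}\}$. We take $x_1=0$, $\X=\{v\ge0,\ u\ge0,\ y^{(2)}\ge-8\varepsilon\}$ and
\[
f=\mu u+\max\Big\{M+\frac{y^{(2)}}8,\ \ M+\max_{a\in\mathcal C}\ip{-a}{y},\ \ M+\frac{y^{(1)}}2-o,\ \ \max_I\big(\ip{c_I}{y}+\psi_I\big)\Big\}.
\]
Since $D\ge h_1$ and $\mu\le\delta$, this convex function is $1$-Lipschitz. On $\X$ we have $\psi_I\le M$, because $o_I\ge o_{I^+}$, and
\[
f\ge\ell:=\mu u+y^{(2)}/8\ge-\varepsilon.
\]
At the point $x^*$ with $y=(50\varepsilon,-8\varepsilon,0,\dots,0)$, $v=0$ and $u=0$ we have $f=-\varepsilon$, and $\|x^*\|\le1$. It suffices to produce a run with $\ell(x_s)\ge0$ for $s\le t$, since then $E_t\ge\varepsilon$.

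\medskip\noindent\emph{Idle moves.}
At $y=0$ the second branch of $f$ is active. We may thus take a subgradient with any $y$-part in $-\mathcal C$ and with $v$-part in $\partial M$. Call such a step a \emph{kick}.

To idle at time $s$, take the largest $i$ with $\tau=\eta_{s+1}+\dots+\eta_{s+i}\le\eta_s$. Then $\tau\ge\eta_s/2$, so a kick can lead to $y=(\tau/2,0,\dots,0)$. The next $i$ steps use the third branch and restore $y=0$. That branch is active at these steps, because $y^{(1)}\ge h_J/4$, $c_I^{(1)}\le\frac38$ and $\psi_I\le M$. An idle move has mass at most $2$, and each of its steps has $v$-part in $\partial M$. We idle before and between the windows.

\medskip\noindent\emph{The run in window $k$.}
Let $I_j$ be the block of order $j$ containing $k$, and put $z_j=\phi_{I_j}/(\kappa^{2j}\delta h_k)$. Each window will raise $u$ by at most $4\kappa^{2p}\delta\sigma/D\le D/J$, so $z_p=u/D\le1$. We shall also keep $z_j\le2$ for $j<p$ once idling has stopped. In particular, every window starts with $v_j\le2^{J+1}$.

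First idle until all $z_j\le1$. While $z_j>1$, the term of $I_j$ in $M$ exceeds the terms of all later blocks of order $j$, so the slope of $M$ in $v_j$ is at least $\kappa2^{-J}\delta$. This stage has mass at most $C4^J/\delta$, a small part of the window.

Then proceed in pairs of steps $s,s+1$. Let $j$ be the least index below $p$ with $z_j<1$, or $j=p$ if there is none, and put $I=I_j$. Kick to $y=\eta_{s+1}c_I$, and return to $y=0$ with the gradient of piece $I$. We must check that this piece is active.

Assume that all $z_j\le2$. Suppose that a block $I'$ ended $b\ge1$ windows ago. Then $o_{I'}\ge\kappa^{2p}\delta^{1-2b}h_k$, whereas $\phi_{I'^+}\le2^{b+1}\delta h_k$, and the same bound holds for $\phi_{I'}$ if the order of $I'$ is below $p$. So $\psi_{I'}\le-h_k$, and $I'$ does not contribute to $M$. Hence $M\le\delta h_k$, and the slope of $M$ in $v_j$ is at most $\kappa w_{I_j}$. One step changes $z_j$, $j<p$, by at most $\kappa^{-2p}\delta\le\frac14$, and $z_j$ can increase only from a value below $1$. The bounds $z_j\le2$ therefore persist.

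After the kick, piece $I$ has value at least $\eta_{s+1}\|c_I\|^2-3\delta h_k$, where $\|c_I\|\ge0.4$. We compare it with the others.
\begin{itemize}
\item The first three branches are at most $\frac38\eta_{s+1}\|c_I\|+\delta h_k$, and the pieces of ended blocks are negative.
\item If $I'$ has not ended and $c_{I'}\ne c_I$, then $\ip{c_I-c_{I'}}{c_I}\ge c/A$ and $\psi_{I'}\le\delta h_k$. This suffices for small $c_0$.
\item If $I'\ne I$ has not ended and $c_{I'}=c_I$, then $j\ge2$ and $I'$ has a later parent. As $z_{j-1}\ge\frac12$,
\[
\psi_I-\psi_{I'}\ge\tfrac12\kappa\phi_{I^+}-\phi_I-o_I\ge\big(\tfrac14\kappa^{2j-1}-3\kappa^{2j}\big)\delta h_k\ge0.
\]
\end{itemize}
So piece $I$ is active.

\medskip\noindent\emph{The displacement.}
Let $T_j$ be the mass of the return steps of order $j$ in window $k$. Then $T=\sum_jT_j\ge\sigma/(6h_k)$. For $j<p$, the pairs add $w_{I_j}T_j$ to $v_j$ and remove at most $3\kappa w_{I_j}T$. Since $z_j\le2$, we get $T_j\le3\kappa T+2\cdot4^J/\delta$. Hence $T_p\ge T/2$. Apart from the term $\mu u$, the $J$ windows thus push $u$ up by at least $c_1D$ in total.

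Up to the end of the last pair we have $y\ge0$, so $\ell\ge0$. Afterwards choose the subgradients arbitrarily. Their $u$-parts are at most $\mu$, so $u\ge c_1D-\mu S_t\ge c_1D/2$ until time $t$. This gives $\ell\ge0$ again.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{psg}]
Let $\sigma_k$ be the sum of $\eta_s^2$ over level $k$. Suppose that, for a fixed real $\theta$ and all large $K$, every interval of length $\log^2K$ in $[K/4,K/2]$ contains a level with $\sigma_k\ge K^{\theta-o(1)}$. Selecting one level from every second interval, we can apply Proposition \ref{lower} with $J$ of order $K/\log^2K$. This gives
\begin{equation}\label{many}
E_t\ge\min\{K^{\alpha+\theta-o(1)}/S_t,\ 2^{-2K/3}\}.
\end{equation}
For $\eta_s=1/\sqrt s$ we have $\sigma_k\ge1$. Taking $\theta=0$ and $K=\lfloor\frac12\log_2t\rfloor$ proves the lower bound in (i).

Now let a schedule satisfy $E_t=O((\log t)^b/\sqrt t)$, where we may assume $0\le b<\frac12$. Constants may here depend on the schedule. Put $t_K=\lceil C_14^KK^{2b}\rceil$ and $a_K=2^{-K}S_{t_K}$. A large $C_1$ makes $2^KE_{t_K}$ as small as we wish for all large $K$.

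A multiple of $|x^{(1)}|$ shows that $E_t\ge\min\{\frac12,\frac1{4S_t}\}$, so $a_K$ exceeds any prescribed constant. Proposition \ref{lower} with $J=1$ gives $E_t\ge c\min\{\sigma_k/S_t,2^{-k}\}$ whenever $\sigma_k\ge C$. Together these facts imply $\sigma_k\le a_K$ for all $k\le K$. Level $k$ has mass at most $2^{k+1}\sigma_k$. Separating the levels $k\le K-3$ from the rest, we obtain
\[
a_K\le a_K/2+4^{1-K}t_K,\qquad\text{so}\qquad \max_{k\le K}\sigma_k\le a_K\le CK^{2b}.
\]
Consequently the levels with $|k-K|>3\log_2K$ contribute $o(1)$ to $a_K$. Let $\tau_K$ be the sum of $\sigma_k$ over the other levels. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
1\le a_K\le CK^b\sqrt{\tau_K}.
\end{equation}
Thus $\theta=\liminf_K\log\tau_K/\log K$ lies in $[-2b,2b]$, and \eqref{many} holds with this $\theta$. At $t=t_K$ it gives $a_K\ge K^{\alpha+\theta-o(1)}$. Comparing with \eqref{cs} along a subsequence that attains the lower limit, we get $\alpha+\theta\le b+\theta/2$. Hence $b\ge\alpha+\theta/2\ge\alpha-b$.
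\end{proof}

\subsection{Upper bounds for PSG}
We show that no problem moves the iterates away from $x^*$ much faster than the one above. We use the standard inequality
\begin{equation}\label{basic}
\|x_{s+1}-x\|^2\le\|x_s-x\|^2-2\eta_s(f(x_s)-f(x))+\eta_s^2\qquad(x\in\X)
\end{equation}
and three lemmas. The first is the midpoint argument of \cite{BCCP}, written for a schedule.

\begin{lemma}\label{rise}
If $r\le t$, then $f(x_t)\le f(x_r)+(4n+2)\eta_r$.
\end{lemma}
\begin{proof}
Suppose not. For $i=1,\dots,2n+1$, let $s_i$ be the last $s\le t$ with $f(x_s)\le f(x_r)+2i\eta_r$. From time $r$ on, a step changes $f$ by at most $\eta_r$. So $f(x_{s_j})\ge f(x_{s_i})+\eta_r$ for $i<j$, and the midpoint $x$ of $x_{s_i}$ and $x_{s_j}$ satisfies $f(x_s)-f(x)\ge\eta_r/2$ for $s_j\le s\le t$. By \eqref{basic}, $\|x_t-x\|\le\|x_{s_j}-x\|$, which means $\ip{x_{s_i}-x_t}{x_{s_j}-x_t}\le0$. But $\R^n$ contains at most $2n$ nonzero vectors with pairwise nonpositive inner products.
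\end{proof}

For a norm $N$ on a Euclidean space of dimension $d\le n$, define its \emph{widths} by
\[
w_i(N)=\min_{\operatorname{codim}V=i-1}\ \max_{x\in V,\ \|x\|=1}N(x),\qquad i=1,\dots,d.
\]
They are monotone in $N$. By John's ellipsoid theorem and the Courant--Fischer formula, there is an orthonormal basis $v_1,\dots,v_d$ for which $N(x)$ and $\max_iw_i(N)|\ip{v_i}{x}|$ agree up to a factor $C$.

\begin{lemma}\label{width}
(a) If $N'\le N$, $w=w_i(N)$ and $w_i(N')\ge w/2$, then some unit vector $e$ satisfies $N(e)\le Cw$ and $w|\ip ex|\le CN'(x)$ for all $x$.

(b) If $N_0\ge\dots\ge N_d$ and $w_i(N_{r+1})\le\theta w_i(N_r)$ for all $i,r$, then $N_d\le C\theta N_0$.
\end{lemma}
\begin{proof}
For (a), let $v$ and $v'$ be the bases of $N$ and $N'$, and take $e$ in $\operatorname{span}(v_i,\dots,v_d)\cap\operatorname{span}(v_1',\dots,v_i')$.

For (b), let $N_0(x)\le1$ and let $v^r$ be the basis of $N_r$. Put $T_r(i)=\max_{l\ge i}w_l(N_r)|\ip{v_l^r}{x}|$ and $T_r(d+1)=0$. Split $x=x'+x''$, where $x'$ is the component in $\operatorname{span}(v_1^r,\dots,v_i^r)$. Then $\|x'\|\le C/w_i(N_r)$ and $N_{r+1}(x'')\le N_r(x'')\le CT_r(i+1)$. Hence $T_{r+1}(i)\le C\theta+CT_r(i+1)$. Iterating gives $T_d(1)\le C\theta$.
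\end{proof}

The next proof uses caps on an outer parallel body, a device from polytope approximation \cite{Dud,BI}.

\begin{lemma}\label{matrix}
Let $0<\theta\le1$ and $1\le b\le n$. Let $B$ be a square matrix of rank at most $b$ with $|B_{lk}|\le1$, $|B_{kk}|\le\theta$, and $B_{lk}\le\theta$ for $l>k$. Then some principal submatrix has all entries of modulus at most $C\theta$ and retains at least a fraction $c\theta^\chi/\log^2(2/\theta)$ of the indices, where
\[
\chi=\tfrac12(b-2)_++\mathbf 1_{b\ge2}.
\]
If $B_{lk}\le\theta$ for all $l,k$, one can take $\chi=\frac12(b-2)_+$.
\end{lemma}
\begin{proof}
Express the rows in a basis of rows of maximal volume. This gives $B_{lk}=\ip{a_l}{z_k}$ with $a_l,z_k\in[-1,1]^b$. We divide the indices into $O(\log^2(2/\theta))$ classes and treat the largest.

The indices with $\|a_l\|_\infty\le\theta$ form a class that already has the required property. Classify the others by the dyadic range $(\lambda/2,\lambda]$ of $\|a_l\|_\infty$ and by the position and sign of a largest coordinate. Within a class, replace $a_l$ by $a_l/\|a_l\|_\infty$ and $z_k$ by $\lambda z_k$. Each entry is multiplied by a number in $[1,2]$. The vectors $a_l$ now share one coordinate, so
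\[
B_{lk}-B_{kk}=\ip{u_l-u_k}{v_k}
\]
with bounded $u_l,v_k\in\R^{b-1}$. This settles $b=1$, and also the class where $\|v_k\|\le16\theta$.

Classify the remaining indices by dyadic ranges $\mu\le\|v_k\|<2\mu$ with $\mu\ge16\theta$. Within a class normalize $v_k$ to unit length, and put $\tau=4\theta/\mu\in[c\theta,\frac14]$. Then $\ip{u_l-u_k}{v_k}\le\tau$ for $l>k$, and we need a subset on which all these products are $O(\tau)$ in modulus. The caps
\[
\Gamma_k=\{u_k+w:\|w\|\le1,\ \ip w{v_k}\ge1-\tau\}
\]
have volume at least $c\tau^{b/2}$ and lie in a bounded set. Under the stronger hypothesis, every point of every cap has distance in $[1-2\tau,1]$ from $\operatorname{conv}\{u_l\}$. By Steiner's formula the caps then lie in a set of volume $C\tau$. In either case some point $z$ belongs to a fraction $c\tau^\chi$ of the caps.

For two such caps with $k<l$, put $w_k=z-u_k$ and $w_l=z-u_l$. Then $\ip{w_l}{v_k}\ge1-2\tau$. So $w_k,v_k,w_l,v_l$ are within $C\sqrt\tau$ of one another, and their norms lie in $[1-\tau,1]$. All their inner products are therefore $1-O(\tau)$. Hence $u_l-u_k=w_k-w_l$ has inner product $O(\tau)$ with both $v_k$ and $v_l$.
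\end{proof}

Assume now that $x^*=0$, $f(0)=0$ and $\eta_s=s^{-1/2}(1+\log s)^{-\beta}$ with $0\le\beta\le\frac12$. \emph{Epoch} $k$ consists of the steps $2^k\le s<2^{k+1}$. In this subsection $h_k=\eta_{2^k}$ and $\sigma_k=2^kh_k^2$. Put
\[
d_k=\big(\|x_{2^{k+1}}\|^2-\|x_{2^k}\|^2\big)/\sigma_k.
\]
Inequality \eqref{basic} gives only $d_k\le1$, and this is the source of the logarithm in \eqref{classical}.

\begin{proposition}\label{count}
If $K\ge3$ and $1/K\le\delta\le1$, then at most $C(\log K)^C\delta^{-\gamma}$ epochs $k<K$ have $d_k\ge\delta$.
\end{proposition}

\begin{proof}
We may assume that $K$ is large. Put $\varepsilon=K^{-10}$. In the epochs $k<K$ we have $1/K\le\sigma_k\le1$ and $\|x_s\|^2\le K+1$. At the cost of a factor $C\log K$, we thin out the epochs with $d_k\ge\delta$ so that $h_l\le\varepsilon h_k$ for any two retained epochs $k<l$. Only retained epochs are considered below. We shall make them the leaves of a tree of depth $n$ and bound its branching.

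\medskip\noindent\emph{Step 1: samples and norms.}
Let $x_k^-$ be the first iterate of epoch $k$ at which the step increases $\|x_s\|$, and let $x_k^+=x_{2^{k+1}}$. Then $\delta\sigma_k\le\|x_k^+\|^2-\|x_k^-\|^2\le\sigma_k$, and $f(x_k^-)\le h_k/2$ by \eqref{basic}. By Lemma \ref{rise} and \eqref{basic}, every iterate $x$ from $x_k^-$ to $x_k^+$ satisfies
\begin{equation}\label{low}
f(x)\le Ch_k,\qquad\|x-x_k^-\|^2\le2\sigma_k.
\end{equation}
Write $x_{s+1}=x_s-\eta_s(g_s+\nu_s)$, so that $\nu_s$ is normal to $\X$ at $x_{s+1}$ and $\|\nu_s\|\le1$. Each step from $x_k^-$ to $x_k^+$ provides two \emph{samples} $(a,z)$, namely
\[
a=(-1,g_s),\ \ z=\frac{(f(x_s),x_s)}{h_k}\qquad\text{and}\qquad a=(0,\nu_s),\ \ z=\frac{(f(x_{s+1}),x_{s+1})}{h_k}.
\]
We write $a=(a_0,\bar a)$ and $z=(z_0,\bar z)$. Give both samples the weight $\eta_sh_k/\sigma_k$, and let $\E_k$ denote the weighted sum over epoch $k$. The total weight is at most $2$.

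The vector $a$ is an outer normal at $h_kz$ to the epigraph of $f$ over $\X$, which contains the origin. So the maximum of $\ip a\cdot$ on this epigraph is $\pi(a)=h_k\ip az\ge0$.

For any orthogonal projection $Q$, expanding $\|Q(x_s-\eta_sg_s)\|^2=\|Q(x_{s+1}+\eta_s\nu_s)\|^2$ and summing gives
\begin{equation}\label{energy}
\|Qx_k^+\|^2-\|Qx_k^-\|^2\le\sigma_k\,\E_k\big(\|Q\bar a\|^2-2\ip{\bar a}{Q\bar z}\big).
\end{equation}
Taking $Q=I$ and using $a_0z_0\le0$, we get $\E_k\pi(a)\le h_k$.

Define norms, decreasing in $k$, by
\[
N_k(x)=\max_{l\ge k}\E_l|\ip{\bar a}x|+h_k\|x\|/K.
\]
We claim that every sample of epoch $k$ satisfies
\begin{equation}\label{bounded}
N_k(\bar z)\le C.
\end{equation}
Indeed, let $x=h_k\bar z$. For every sample vector $a$ we have $\ip{\bar a}x\le\pi(a)+f(x)$, and therefore $|\ip{\bar a}x|\le2\pi(a)+2f(x)-\ip{\bar a}x$. For $l\ge k$ it follows that
\[
\E_l|\ip{\bar a}x|\le Ch_k+\frac{h_l}{\sigma_l}\ip{x_l^+-x_l^-}{x}.
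\]
If $l>k$, the last term is at most $C\varepsilon K^2h_k$. If $l=k$, it is at most $\frac32h_k$, because \eqref{low} gives
\[
2\ip{x_k^+-x_k^-}x=\|x_k^+\|^2-\|x_k^-\|^2+\|x-x_k^-\|^2-\|x-x_k^+\|^2\le3\sigma_k.
\]
This proves \eqref{bounded}.

For a sample of epoch $k$ put $\omega(a)=1+N_k^*(\bar a)+\pi(a)/h_k$, where $N_k^*$ is the dual norm. An Auerbach basis of $N_k$ shows that $\E_kN_k^*(\bar a)\le n$. Hence $\E_k\omega(a)\le C$.

\medskip\noindent\emph{Step 2: the tree.}
A node of depth $j$ is an interval $W$ of epochs, together with orthonormal vectors $e_1,\dots,e_j$ and numbers $w_1,\dots,w_j>0$ such that
\begin{equation}\label{stable}
N_k(e_i)\le Cw_i,\qquad w_i|\ip{e_i}x|\le CN_k(x)\qquad(k\in W,\ i\le j,\ x\in\R^n).
\end{equation}
The root consists of all epochs. Let $Q$ be the projection onto $\{e_1,\dots,e_j\}^\perp$. By \eqref{stable}, $N_k(Qx)\le CN_k(x)$ for $k\in W$.

If $j<n$, restrict the norms to the range of $Q$. Cut $W$ from left to right into maximal intervals on which at least one width keeps at least half of its initial value. These intervals are the children of $W$. They inherit $e_i,w_i$ for $i\le j$. Lemma \ref{width}(a), applied to the first and last norms of a child, supplies $e_{j+1},w_{j+1}$ satisfying \eqref{stable}.

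All widths are at least halved between the starts of consecutive children. By Lemma \ref{width}(b), there is an integer $G\le C\log K$ such that
\begin{equation}\label{decay}
N_l(Qx)\le\varepsilon N_k(x)
\end{equation}
whenever the child containing $l$ comes at least $G$ places after the child containing $k$. Call a child \emph{late} if it is not among the first $G$.

Let $k'$ be the first epoch of $W$. Then $w_i\ge ch_{k'}/K$, so \eqref{bounded} and \eqref{stable} give
\begin{equation}\label{end}
\|(I-Q)x_k^+\|\le C\varepsilon K\qquad(k\in W,\ k>k').
\end{equation}
Since $\|x_k^+\|^2\ge\delta\sigma_k\ge K^{-2}$, a node of depth $n$ contains only one epoch.

For $a$ and $z$ taken from any two samples in $W$, define
\[
B_i(a,z)=a_0z_0+\sum_{r=1}^i\ip{\bar a}{e_r}\ip{e_r}{\bar z}\qquad(0\le i\le j).
\]
By \eqref{bounded} and \eqref{stable}, we have $|B_i(a,z)|\le\omega(a)$ after multiplying $\omega$ by a constant. Note that $B_j(a,z)=\ip az-\ip{\bar a}{Q\bar z}$. This identity has two consequences.

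First, let $z$ come from epoch $k$, and let $a$ come from a child at least $G$ places later. Then $\ip az\le\pi(a)/h_k\le\varepsilon\omega(a)$. With \eqref{bounded} and \eqref{decay} we obtain
\begin{equation}\label{triangle}
B_j(a,z)\le C\varepsilon\omega(a).
\end{equation}
Second, let $k$ lie in a late child. Then $N_k(Qx)\le\varepsilon N_{k'}(x)\le3\varepsilon\|x\|$, so $\E_k\|Q\bar a\|^2\le C\varepsilon$. Every sample has $\ip az\ge0$, so \eqref{energy} and \eqref{end} give
\begin{equation}\label{mean}
\E_kB_j\ge\delta/4.
\end{equation}
In particular the root has no late child, as $B_0\le0$.

\medskip\noindent\emph{Step 3: labels.}
We give each child $W'$ of a node $W$ of depth $j$ a label $\Delta_j$. Let $\Delta_0,\dots,\Delta_{j-1}$ be the labels on the path to $W$. Call $\rho\in\{1,\frac12,\frac14,\dots\}$ admissible if
\begin{equation}\label{label}
B_j(a,z)\le\rho\,\omega(a)+\sum_{i<j}\min\{1,\rho/\Delta_i\}\,|B_i(a,z)|
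\end{equation}
for $a,z$ from any two samples in $W'$. The value $\rho=1$ is admissible. If $W'$ is late, let $\Delta_j$ be the least admissible value. Otherwise let $\Delta_j=1$. In particular, $\Delta_0=1$.

We check by induction that the label exists and that
\[
\Delta_j\ge c\delta,\qquad\E_k|B_j|\le C\Delta_j\quad(k\in W').
\]
Only late children need an argument. For admissible $\rho$, the induction hypothesis and \eqref{label} give $\E_k(B_j)_+\le C\rho$. By \eqref{mean}, this implies both $\rho\ge c\delta$ and $\E_k|B_j|\le C\rho$.

\medskip\noindent\emph{Step 4: children with a given label.}
Fix $W$ of depth $j$ and a value $\Delta_j$. Take every $G$th late child with this label, and number the chosen children in order. The $k$th one contains a pair $a^k,z^k$ that violates \eqref{label} for $\rho=\Delta_j/2$. Rescale $a^k$, and $\omega(a^k)$ with it, so that $B_j(a^k,z^k)=\Delta_j/2$. Then
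\[
\omega(a^k)\le1,\qquad|B_i(a^k,z^k)|\le\max\{\Delta_j,\Delta_i\}\quad(i\le j).
\]
Regard $B_i$ as the matrix with $(l,k)$ entry $B_i(a^l,z^k)$, and put $B_{-1}=0$. All entries have modulus at most one, and $B_i-B_{i'}$ has rank at most $i-i'$ for $i'<i$. By \eqref{triangle}, the entries of $B_j$ below the diagonal are at most $\Delta_j/4$.

Let $\rho$ run downwards through those values among $\Delta_0,\dots,\Delta_j$ that are at least $\Delta_j$. For each of them we pass to a subset of the indices on which, entrywise,
\begin{equation}\label{small}
|B_i|\le C\max\{\rho,\Delta_i\}\qquad(0\le i\le j).
\end{equation}
This holds for $\rho=1$. To go from $\rho$ to the next value $\rho'$, only the indices $i$ with $\Delta_i\le\rho'$ need attention. Treat them in increasing order, and let $i'$ be the one preceding $i$, or $-1$ if there is none. The matrix $B_{i'}$ already has entries $O(\rho')$. So $B_i-B_{i'}$ has entries $O(\rho)$ and diagonal entries $O(\rho')$.

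If $i=j$, its entries below the diagonal are at most $C\rho'$. If $i<j$, all its entries are at most $C\rho'$. To see this, apply \eqref{label} in the node labelled $\Delta_i$, which contains $W$, and use the bounds already obtained for $B_0,\dots,B_{i-1}$. In both cases Lemma \ref{matrix} applies with $b=i-i'$ and $\theta=\rho'/\rho$, in its stronger form when $i<j$. It gives \eqref{small} for $B_i$ at $\rho'$.

At the end, $B_j$ has entries $O(\Delta_j)$ and rank at most $n$. Any two of its rows differ by at least $\Delta_j/4$ in some entry. By a volume comparison, at most $C$ indices remain.

We now record the losses. For a set $\mathcal A=\{i_1<\dots<i_r\}$, put $i_0=-1$, $b_s=i_s-i_{s-1}$ and
\[
\chi_{i_s}(\mathcal A)=\frac12\sum_{s'\le s}(b_{s'}-2)_++\mathbf 1_{b_s\ge2}.
\]
Let $\mathcal A_\rho=\{i:\Delta_i\le\rho\}$. We have shown that the number of children of $W$ with label $\Delta_j$, late or not, is at most
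\begin{equation}\label{children}
C(\log K)^C\exp\int_{\Delta_j}^1\chi_j(\mathcal A_\rho)\,\frac{d\rho}\rho .
\end{equation}
This bound depends only on $\Delta_0,\dots,\Delta_j$.

\medskip\noindent\emph{Step 5: the leaves.}
Fix $\Delta_0,\dots,\Delta_{n-1}$ and $\rho<1$, and suppose that $\mathcal A=\mathcal A_\rho$ has $r\ge1$ elements. Let $q$ of the gaps $b_s$ be at least $2$. Since $0\notin\mathcal A$, we have $1\le q\le r$. Also $\sum_s(b_s-2)_+\le n-r-q$. Therefore
\[
\sum_{j\in\mathcal A}\chi_j(\mathcal A)\le\frac r2(n-r-q)+q
=1+\frac{r(n-1-r)}2+(q-1)\Big(1-\frac r2\Big)\le\gamma.
\]
Multiply the bounds \eqref{children} over $j$ and use $\Delta_j\ge c\delta$. It follows that at most $C(\log K)^C\delta^{-\gamma}$ leaves have the given labels. There are at most $(C\log K)^n$ label sequences, which proves the proposition.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{psg}]
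Integrating the bound of Proposition \ref{count} over $K^{-1/\gamma}\le\delta\le1$ gives
\[
\sum_{k<K}(d_k)_+\le CK^{\alpha}(\log K)^C.
\]
Let $0\le\beta\le\alpha/2$. For $K/2\le k<K$ we have $\sigma_k\le CK^{-2\beta}$. Summing over dyadic values of $K$, we obtain for large $t$
\[
D_t^2:=\max_{s\le t}\|x_s\|^2\le C(\log t)^{\alpha-2\beta}(\log\log t)^C.
\]
Summing \eqref{basic} over $t/2\le s\le t$ shows that one of these iterates has value at most $C(D_t^2/(t\eta_t)+\eta_t)$. By Lemma \ref{rise},
\begin{equation}\label{final}
f(x_t)-f(x^*)\le C\,\frac{(\log t)^{\alpha-\beta}(\log\log t)^C}{\sqrt t}.
\end{equation}
By convexity the same bound holds for the average with weights $\eta_s^{-k}$, $k>-1$, with a constant that also depends on $k$. It remains to take $\beta=0$ and $\beta=\alpha/2$.
\end{proof}

\begin{remark}\label{hardy}
Theorem \ref{md}(ii) identifies the attainable rates exactly. For non-decreasing $\varphi\ge1$, some schedule gives $E_t=O(\varphi(t)/\sqrt t)$ if and only if
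\[
\sum_t\frac1{t\varphi(t)^2}<\infty.
\]
For sufficiency take $\eta_s=1/(\sqrt s\,\varphi(s))$. For necessity put $\xi_r=\eta_r/(1+\sum_{i\le r}\eta_i^2)$. Then $\sum_r\xi_r^2\le1$ and $1/U_t\le\max\{1,\sum_{r\le t}\xi_r\}$, so Hardy's inequality gives $\sum_t(tU_t)^{-2}<\infty$. By the same argument and Theorem \ref{md}(i), no schedule gives $O(1/\sqrt t)$ on any fixed simplex with $n\ge64$.
\end{remark}

\begin{remark}
The extension of \cite{ZZX} to mirror descent thus needs more than a compact feasible set, whatever weights are used. Dual averaging \cite{NesDA} and stabilized mirror descent \cite{FHPF} attain $O(1/\sqrt t)$ in the same geometries. Their advantage over mirror descent, known for online problems, is already present in the minimization of one function.
\end{remark}

\begin{remark}
The bound \eqref{final} also holds for $n\le2$, with $\alpha=\beta=0$. We have not determined the powers of $\log\log t$ in Theorem \ref{psg}, nor the exact exponent on a fixed simplex. Our lower bounds use the freedom to choose any subgradient at a kink, and the hard objective depends on $t$.
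\end{remark}

\end{document}
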